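# Electrical Impedance Tomography with an Unknown Rotating Voltage Pattern: Identifiability and Stability for a Class of Inclusions in a Disk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rotation scheme of Abdulla, Bukshtynov and Seif applies all cyclic shifts of one voltage vector to $m$ electrodes and records the currents. We ask whether these currents suffice when the voltage vector is unknown. We treat the complete electrode model in a disk, with identical equidistant electrodes of fixed total length and fixed contact impedance. The shifts are assumed to span all grounded voltages, which we prove is automatic when the vector is induced by an adjacent current pattern. The tumor is more conductive than a constant background. After its holes are filled, it is assumed to be disconnected, or not to cover the center, or to be a homogeneous isotropic Jordan domain other than a concentric disk. For large $m$, if the filled tumor has no rotational symmetry, linear reciprocity equations determine the voltages and the voltage-to-current matrix up to one scalar. With or without symmetry, every exact fit by a symmetric tensor with fixed ellipticity bounds recovers both with relative error $O(1/m)$, and this is logarithmically stable. Scalar exact fits bounded in $H^\epsilon$ converge to a scalar true conductivity. Among finite unions of separated homogeneous isotropic Jordan tumors, the concentric disk is the only one for which this recovery fails.

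**Keywords:** Electrical Impedance Tomography, complete electrode model, PDE constrained optimal control, blind deconvolution, reciprocity, Szegő's theorem.

## 1. Introduction and Problem Description

This paper studies Electrical Impedance Tomography (EIT) in which no voltage is known. Let $Q$ be the unit disk in $\mathbb R^2=\mathbb C$. Fix a coverage $\gamma\in(0,1)$ and a contact impedance $Z>0$. For $m\ge3$ the electrodes are

$$E_l=\{e^{i\theta}:\ |\theta-2\pi l/m|<\pi\gamma/m\},\qquad l=1,\dots,m.$$

Given a symmetric conductivity tensor $A$ and voltages $U\in\mathbb R^m$, the potential $u$ of the complete electrode model [18] solves

$$
\begin{aligned}
\operatorname{div}(A\nabla u)&=0 &&\text{in }Q,\\
A\nabla u\cdot\nu&=0 &&\text{on }\partial Q\setminus\textstyle\bigcup_lE_l,\\
u+Z\,A\nabla u\cdot\nu&=U_l &&\text{on }E_l .
\end{aligned}\tag{1.1}
$$

The electrode currents are $(G(A)U)_l=Z^{-1}\int_{E_l}(U_l-u)\,ds$. The matrix $G(A)$ is symmetric, annihilates constants, and is positive definite on $W=\{U\in\mathbb R^m:\sum_lU_l=0\}$.

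Write $U^j=(U_j,\dots,U_m,U_1,\dots,U_{j-1})$ for the cyclic shifts of $U$. In the rotation scheme of [1], one current pattern $I$ is injected into a body of conductivity $A^*$. It induces a voltage vector $U^*\in W$. The shifts of $U^*$ are then applied, and one records

$$I^j=G(A^*)(U^*)^j,\qquad j=1,\dots,m.\tag{1.2}$$

In [1] both $A$ and $U$ are controls. Apart from the currents, the cost functional sees $U^*$ only through a penalty $\beta|U-U^*|^2$. One experiment there sets $\beta=0$, and it still locates the two largest tumors and approximates $U^*$. This suggests the following question.

**Blind Rotation Problem:** *Given only the currents (1.2), the electrodes and $Z$, can one determine $U^*$ and $A^*$?*

The subsequent work on this control problem concerns its discretization [3] and its numerical solution in two and three dimensions [2]. Most computations in [2] also have $\beta=0$. Identifiability in this case does not appear to have been studied.

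The uniqueness theory of EIT assumes known inputs. This is true of the full-data theorems in the plane [6, 7], of uniqueness from finitely many electrodes [10], and of the recent single-experiment theorems [5, 11]. It is also true of methods that recover the boundary shape and contact impedances along with the conductivity [4]. Unknown inputs are treated in blind channel identification [20] and blind gain calibration [16], under finite-length, subspace or sparsity assumptions. Our equations (3.2) are analogous to the cross-relations of [20], but they use only the symmetry of $G(A)$.

We give a positive answer for the class of tumors in Definition 3.2, without a finite-dimensional prior. The main task is to determine which sets of Fourier modes a tumor can leave uncoupled from the remaining modes. Rotational symmetry is known to produce such sets; see for example [8]. We prove a converse for our class: every such nonempty set is infinite and eventually periodic, with a period given by a symmetry of the filled tumor. We then control the coupling of all $m-1$ modes of the electrode model, including those that the continuum model does not approximate.

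Section 2 fixes notation, and Section 3 states the control problem and the assumptions. The results are formulated in Section 4 and proved in Section 5. Section 6 discusses the model example of [1], and Section 7 concludes.

## 2. Notations

- $\mathcal A$ is the set of real symmetric, bounded measurable, uniformly positive definite tensors on $Q$. Its subset $\mathcal A(\mu,R)$ is defined by $\mu\,\mathrm{Id}\le A\le R\,\mathrm{Id}$, where $0<\mu\le1\le R$.
- $\zeta=Z/\gamma$, $\omega=e^{2\pi i/m}$, and $\langle V,V'\rangle=\sum_lV_l\overline{V_l'}$.
- $e_k=(\omega^{kl})_{l=1}^m$, and $U=\sum_{k=1}^{m-1}\widehat U_ke_k$ for $U\in W$. Indices are read modulo $m$, and $[k]=\min(k,m-k)$ for $1\le k\le m-1$.
- $g_{jk}(A)=\frac{\zeta}{2\pi}\langle G(A)e_k,e_j\rangle$ for $1\le j,k\le m-1$. The Hermitian matrix $g(A)$ represents $\frac{m\zeta}{2\pi}G(A)$ in an orthonormal basis of $W+iW$. We write $G^*=G(A^*)$ and $g^*=g(A^*)$.
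- $\chi$ is the indicator of $\bigcup_lE_l$, and $f_U=\sum_lU_l1_{E_l}$.
- $\widehat f(n)$ is the $n$-th Fourier coefficient of a function on $\partial Q$, and $\partial,\bar\partial$ are the complex derivatives.

Positive constants $c,C$ may depend on $A^*,\gamma,Z,\mu,R$. They never depend on $m$, $U^*$ or the control $(A,U)$.

## 3. Optimal Control Problem

Problem $\mathcal K$ of [1], with $\beta=0$ and symmetric tensors, is the minimization of

$$\mathcal K(A,U)=\sum_{j=1}^m|G(A)U^j-I^j|^2\tag{3.1}$$

over

$$V_R=\{(A,U)\in\mathcal A(\mu,R)\times W:\ \|A\|_{L_\infty}+\|A\|_{H^\epsilon}+|U|\le R\},$$

where $\epsilon>0$. If $(A^*,U^*)\in V_R$, the optimal controls are exactly the zeros of $\mathcal K$ in $V_R$.

Since $G(A)$ is symmetric, $\mathcal K(A,U)=0$ implies the *reciprocity equations*

$$\langle I^s,U^t\rangle=\langle U^s,I^t\rangle,\qquad s,t=1,\dots,m.\tag{3.2}$$

They are linear in $U$, and their coefficients are the data. Let $W_0\subset W$ be their solution space. It contains $U^*$.

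**Definition 3.1.** The vector $U^*$ is *complete* if its shifts span $W$. Equivalently, $\widehat U^*_k\ne0$ for $1\le k\le m-1$.

**Definition 3.2.** A tensor $A^*\in\mathcal A$ is a *tumor model* if there are $a>0$ and a nonempty open set $D$, with $\overline D\subset Q$, such that

$$A^*\ge(1+a)\mathrm{Id}\ \text{ in }D,\qquad A^*=\mathrm{Id}\ \text{ in }Q\setminus D.$$

The *filled tumor* $\Omega$ is the complement of the unbounded component of $\mathbb C\setminus\overline D$. The model is *admissible* if at least one of the following holds:

- **(a)** $0$ is not an interior point of $\Omega$;
- **(b)** $\Omega$ is disconnected;
- **(c)** $D$ is a Jordan domain other than a disk centered at $0$, and $A^*=\kappa\,\mathrm{Id}$ in $D$ for a constant $\kappa>1$.

In cases (a) and (b) the tensor may be anisotropic and merely measurable in $D$. No smoothness of $\partial D$ is needed in any case.

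Put $\rho=\max_\Omega|z|<1$. For an admissible model, $\Omega$ is not a disk centered at $0$. Since its complement is connected, $\Omega$ does not contain the whole circle $|z|=\rho$. The rotations about $0$ that preserve $\Omega$ therefore form a finite group. We denote its order by $p$.

## 4. Main Results

**Theorem 4.1** (Completeness). *Let $m\ge3$ and $A^*\in\mathcal A$. If $G^*U^*=(1,0,\dots,0,-1)$, then $U^*$ is complete.*

**Theorem 4.2** (Identifiability). *Let $A^*$ be an admissible tumor model. There is $m_0$ such that, for $m\ge m_0$ and every complete $U^*$,*

$$\dim W_0\le\lfloor p/2\rfloor+1 .$$

*Equality holds if $p$ divides $m$ and the tensor $A^*$ is invariant under rotation by $2\pi/p$. In particular, if $p=1$, every $(A,U)\in\mathcal A\times W$ with $\mathcal K(A,U)=0$ satisfies*

$$U=\lambda U^*,\qquad G(A)=\lambda^{-1}G^*\qquad\text{for some }\lambda>0.$$

The known contact impedance removes the remaining ambiguity as $m\to\infty$, for every $p$.

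**Theorem 4.3** (Stability). *Let $A^*\in\mathcal A(\mu,R)$ be an admissible tumor model. There are $m_0$ and $C$ with the following property. Let $m\ge m_0$, let $U^*$ be complete, and let $(A,U)\in\mathcal A(\mu,R)\times W$ satisfy*

$$\delta:=\frac{\mathcal K(A,U)^{1/2}}{\min_{1\le k<m}|\widehat U_k^*|}\le\frac12 .$$

*Then, with the convention $1/|\log0|=0$,*

$$\max_{1\le k<m}\left|\frac{\widehat U_k}{\widehat U^*_k}-1\right|+\frac{\|G(A)-G^*\|}{\|G^*\|}\le C\left(\frac1m+\frac1{|\log\delta|}\right).\tag{4.1}$$

*If also $A=\mathrm{Id}$ for $|z|>r$, where $\rho\le r<1$, the right side can be replaced by $C(r^{2m/3}+\delta^\vartheta)$. Here $C$ and $\vartheta>0$ depend on $r$ as well.*

**Corollary 4.4** (Convergence of Optimal Controls). *Let $A^*$ be as in Theorem 4.3. For each $m$ choose a complete $U^*$ and a control $(A_m,U_m)\in V_R$, such that the corresponding $\delta_m$ tend to $0$. Then $(A_m)$ is precompact in $L_2(Q)$, and every limit point has the same Dirichlet-to-Neumann map as $A^*$. If $A^*$ and all $A_m$ are scalar, then $A_m\to A^*$ in $L_2(Q)$.*

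This applies to every sequence of optimal controls when $(A^*,U^*)\in V_R$. For tensors, [6] shows that each limit point is a push-forward of $A^*$ by a $W^{1,2}$ homeomorphism fixing $\partial Q$. That ambiguity is present even with known voltages and full boundary data.

**Corollary 4.5** (The Exceptional Tumor). *Let $A^*\in\mathcal A(\mu,R)$ be a tumor model in which $D$ is a finite union of Jordan domains with disjoint closures, and $A^*$ is a constant scalar on each of them.*

1. *If $D$ is not a disk centered at $0$, then Theorem 4.3 and Corollary 4.4 apply.*
2. *If $D$ is such a disk, their conclusions fail. For every $m$, every $U^*\in W$ and every radial scalar $A\in\mathcal A(\mu,R)$, there is $U\in W$ with $|U|\le(R/\mu)|U^*|$ and $\mathcal K(A,U)=0$.*

In the second case the currents are fitted exactly by a body with no tumor.

### 4.1. Linear Recovery of the Voltages

Under the assumptions of Theorem 4.2 with $p=1$, exact data can be processed without nonlinear optimization.

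**Step 1.** Find a nonzero solution $U\in W$ of (3.2).

**Step 2.** Find the operator $\widetilde G$ on $W$ with $\widetilde GU^j=I^j$ for all $j$.

**Step 3.** With $k=\lfloor m/2\rfloor$, compute $t=\langle\widetilde Ge_k,e_k\rangle/\langle G(\mathrm{Id})e_k,e_k\rangle$ and return $(tU,\widetilde G/t)$.

The output is $(\lambda U^*,G^*/\lambda)$ with $\lambda=g^*_{kk}/g_{kk}(\mathrm{Id})$. By Lemma 5.2 and (5.7) below, $\lambda=1+O(\rho^m)$.

## 5. Proofs of the Main Results

**Proof of Theorem 4.1.** Write $U=U^*$. For all real $(\eta,V)\in H^1(Q)\times\mathbb R^m$,

$$\int_QA^*\nabla u\cdot\nabla\eta\,dx+\frac1Z\sum_j\int_{E_j}(u-U_j)(\eta-V_j)\,ds=V_1-V_m.\tag{5.1}$$

Weak solutions of Robin problems with bounded coefficients and data on Lipschitz domains are continuous up to the boundary [17]. Thus $u\in C(\overline Q)$.

*Step 1. The voltages are monotone.* We use the planar crossing principle familiar from resistor networks [9]. Suppose that $k<l$ and $U_k<t<U_l$.

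Form a graph whose nodes are the electrodes with $U_j>t$ and the components of $\{u>t\}\subset\overline Q$. Join such an electrode to each component that it meets. Let $\mathcal C$ be the connected class of $E_l$. Put $\eta=u-t$ on the components in $\mathcal C$ and $V_j=U_j-t$ on the electrodes in $\mathcal C$, and set both to zero elsewhere.

Then $\eta\in H^1(Q)$ and $\nabla\eta=1_{\{\eta>0\}}\nabla u$. Indeed, for $s>0$ the function $(\eta-s)_+$ agrees locally with either $(u-t-s)_+$ or $0$, and we may let $s\to0$. Maximality of $\mathcal C$ gives

$$(u-U_j)(\eta-V_j)\ge(\eta-V_j)^2\quad\text{on }E_j.$$

Hence (5.1) yields

$$V_1-V_m\ge\int_QA^*\nabla\eta\cdot\nabla\eta\,dx+\frac1Z\sum_j\int_{E_j}(\eta-V_j)^2ds>0,$$

where strictness follows from $V_l>0=V_k$. Thus $E_1\in\mathcal C$. The same argument below the level $t$ connects $E_k$ to $E_m$. In particular $1<k<l<m$.

Attach disjoint curvilinear triangles to the outside of $Q$, with bases $E_j$ and vertices $P_j$. The result is a closed topological disk. The first connection gives a path in it from $P_1$ to $P_l$, using only $\{u>t\}$ and the parts outside $\overline Q$ of triangles with $U_j>t$. The second gives a corresponding path from $P_k$ to $P_m$. These paths are disjoint and have interlacing endpoints on the boundary, which is impossible. Hence $U_1\ge\dots\ge U_m$.

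*Step 2. The first inequality is strict.* Testing (5.1) with $((u-U_1)_+,0)$ gives $u\le U_1$. Suppose $U_2=U_1$. The current through $E_2$ is zero, so $u=U_1$ on $E_2$, and the flux vanishes there by (1.1). Extend $U_1-u$ by zero across $E_2$. The result is a nonnegative weak solution that vanishes on an open set. By Harnack's inequality $u$ is constant, which contradicts $I\ne0$.

*Step 3. The Eneström–Kakeya argument.* If $\xi^m=1$ and $\xi\ne1$, then

$$(1-\xi)\sum_{l=1}^mU_l\xi^{l-1}=\sum_{l=1}^{m-1}(U_l-U_{l+1})(1-\xi^l).$$

The right side has positive real part. Thus $\widehat U_k\ne0$ for $1\le k<m$. ∎

Define the *coupling graph* $\Gamma_m$ on the nonzero residues modulo $m$ by joining $j$ and $k$ if $g^*_{jk}\ne0$ or $j=-k$. For complete $U^*$ put $c_k=\widehat U_k/\widehat U_k^*$. Since $U$ and $U^*$ are real, $c_{-k}=\overline{c_k}$.

**Lemma 5.1.** *If $U^*$ is complete, then $\dim W_0$ equals the number of components of $\Gamma_m$, and*

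$$\mathcal K(A,U)=\Big(\frac{2\pi}\zeta\Big)^2\sum_{j,k}|\widehat U^*_k|^2\,|g_{jk}(A)c_k-g^*_{jk}|^2.\tag{5.2}$$

**Proof.** We have $U^s=\sum_k\omega^{k(s-1)}\widehat U_ke_k$. Parseval's identity in $s$ and in the electrode index gives (5.2).

Taking the Fourier transform of (3.2) in $s$ and $t$ gives the equivalent system

$$g^*_{jk}(c_k-\overline{c_j})=0\quad\text{for all }j,k.$$

Since $g^*_{kk}>0$, each $c_k$ is real. The system therefore says exactly that $c$ is real and constant on each component. ∎

We next compare the electrode model with its continuum limit. For $b=\chi/Z$ or $b=1/\zeta$, and complex $f\in L_2(\partial Q)$, set

$$\mathcal E_A^b(f)=\min_{u\in H^1(Q)}\Big\{\int_QA\nabla u\cdot\nabla\bar u\,dx+\int_{\partial Q}b|u-f|^2ds\Big\}.$$

The minimizer $u$ has flux $b(f-u)$. The associated Hermitian form is $\mathcal E_A^b(f,f')=\int b(f-u)\overline{f'}\,ds$. In particular $\mathcal E_A^{\chi/Z}(f_U,f_V)=\langle G(A)U,V\rangle$. For nonzero integers $j,k$ put

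$$g^\infty_{jk}(A)=\frac\zeta{2\pi}\mathcal E_A^{1/\zeta}(e^{ik\theta},e^{ij\theta}).$$

Let $u^0$ be the minimizer for $A=\mathrm{Id}$. We use the standard monotonicity inequalities [13, 14]:

$$\int_Q(\mathrm{Id}-A^{-1})\nabla u^0\cdot\nabla\overline{u^0}\le\mathcal E^b_A(f)-\mathcal E^b_{\mathrm{Id}}(f)\le\int_Q(A-\mathrm{Id})\nabla u^0\cdot\nabla\overline{u^0}.\tag{5.3}$$

The upper bound follows by taking $u=u^0$. For the lower bound, the functional for $A$ is at least

$$\mathcal E^b_{\mathrm{Id}}(f)+\int_Q\big(|\nabla u-\nabla u^0|^2+(A-\mathrm{Id})\nabla u\cdot\nabla\bar u\big)dx,$$

and we minimize the integrand pointwise in $\nabla u$. For a tumor model, (5.3) gives

$$c\int_D|\nabla u^0|^2dx\le\mathcal E^b_{A^*}(f)-\mathcal E^b_{\mathrm{Id}}(f)\le C\int_D|\nabla u^0|^2dx.\tag{5.4}$$

**Lemma 5.2.** *The following hold uniformly for $A\in\mathcal A(\mu,R)$.*

1. *For fixed nonzero integers $j,k$, we have $g_{jk}(A)\to g^\infty_{jk}(A)$ as $m\to\infty$.*
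2. *$\|g(A)\|\le1$ and $g_{kk}(A)\ge1-(\mu Z[k])^{-1}$.*
3. *For large $m$, $g_{kk}(A)\ge c$ for all $k$.*

Limits like (1) are familiar; compare [12].

**Proof.** (1) On the electrodes, $|f_{e_k}-e^{ik\theta}|\le\pi|k|/m$. Since $0\le\mathcal E_A^b(f)\le\int b|f|^2$, we may replace $f_{e_k}$ by $e^{ik\theta}$, and likewise for $j$.

As $m\to\infty$, $\chi\to\gamma$ weakly-$*$ in $L_\infty(\partial Q)$. Hence $\int(\chi-\gamma)\phi\bar\psi\,ds\to0$, uniformly for $\phi,\psi$ in compact subsets of $L_2(\partial Q)$. The trace map $H^1(Q)\to L_2(\partial Q)$ is compact. So the forms and right sides of the two Robin problems differ by $o(1)$ in norm, independently of $A$. The limiting form is uniformly coercive. The solutions, and then the entries, converge uniformly.

(2) Taking $u=0$ gives $\|g(A)\|\le1$. Now let $f=f_{e_k}$, let $u$ be its potential, and put $s=\int_{\partial Q}u\bar f\,ds$. Then $\|f\|_2^2=2\pi\gamma$ and $g_{kk}(A)=1-s/(2\pi\gamma)$. Testing the equation with $u$ gives $s\ge\mu Z\|\nabla u\|_2^2$.

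Only frequencies $n\equiv k\pmod m$ occur in $f$, and $\|\nabla u\|_2^2\ge2\pi\sum_n|n||\widehat u(n)|^2$. Therefore $s^2\le2\pi\gamma\|\nabla u\|_2^2/[k]$. It follows that $s\le2\pi\gamma/(\mu Z[k])$.

(3) Use (2) when $[k]\ge2/(\mu Z)$. For the finitely many remaining frequencies, use $g_{kk}(A)\ge g_{kk}(\mu\mathrm{Id})\to g^\infty_{kk}(\mu\mathrm{Id})>0$. ∎

Let $\Gamma_\infty$ be the graph on $\mathbb Z\setminus\{0\}$ in which $j$ and $k$ are joined if $g_{jk}^\infty(A^*)\ne0$ or $j=-k$.

**Lemma 5.3.** *For an admissible tumor model, $\Gamma_\infty$ has no finite component.*

**Proof.** *Step 1. A finite component produces Laurent polynomials.* Suppose $S$ is a finite component. Let $f$ be real with frequencies in $S$, and let $u$ be the minimizer for $\mathcal E^{1/\zeta}_{A^*}(f)$. Its flux $h$ has mean zero, so by the definition of $\Gamma_\infty$ its frequencies lie in $S$. The same holds for the trace $u=f-\zeta h$.

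Separation of variables in the annulus $\rho<|z|<1$ gives $u=\operatorname{Re}F$ for a unique

$$F\in\mathcal L_S:=\operatorname{span}_{\mathbb C}\{z^k:k\in S\}.$$

The map $f\mapsto F$ is real linear and injective. Its image $\mathcal F$ therefore has real dimension $|S|$.

Let $v$ be a stream function, so that $(v_{x_2},-v_{x_1})=A^*\nabla u$. It solves $\operatorname{div}((A^*/\det A^*)\nabla v)=0$. By interior regularity, $u$ and $v$ are continuous in $Q$. Choose the constant in $v$ so that $u+iv=F$ in the annulus. By analytic continuation,

$$u+iv=F\quad\text{in the connected set }Q\setminus(\Omega\cup\{0\}).\tag{5.5}$$

*Step 2. Cases (a) and (b).* We claim that $F=0$ if it has no pole on some nonempty relatively open and closed subset $\Omega_1$ of $\Omega$.

Choose a neighborhood $O\Subset Q$ of $\Omega_1$ whose closure avoids $\Omega\setminus\Omega_1$ and any pole of $F$. In $O$ define

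$$w=u-\operatorname{Re}F,\qquad J=A^*\nabla u-\nabla\operatorname{Re}F=(A^*-\mathrm{Id})\nabla u+\nabla w.$$

Both are supported in $\Omega_1$. Moreover $\operatorname{div}J=0$ and $\int_O\nabla w\cdot\nabla\operatorname{Re}F\,dx=0$. Thus

$$0=\int_OJ\cdot\nabla u\,dx=\int_O(A^*-\mathrm{Id})\nabla u\cdot\nabla u\,dx+\int_O|\nabla w|^2dx.$$

It follows that $\nabla\operatorname{Re}F=\nabla u=0$ in $D\cap O$. This open set is nonempty because $\partial\Omega_1\subset\overline D$. Since $F$ has no constant term, $F=0$.

In case (a), (5.5) shows that $F$ is bounded along a sequence tending to $0$. So it has no pole, and we take $\Omega_1=\Omega$. In case (b) we choose $\Omega_1$ not containing $0$. In both cases $\mathcal F=\{0\}$, a contradiction.

*Step 3. Case (c).* Here $\Omega=\overline D$, and by Step 2 we may assume $0\in D$. Let $\mathcal H$ consist of the boundary values of functions holomorphic in $D$ and continuous in $\overline D$. By the maximum principle, every real-valued member of $\mathcal H$ is constant.

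The function $u+iv/\kappa$ is holomorphic in $D$. By (5.5) and continuity,

$$(F+\tau\overline F)|_{\partial D}\in\mathcal H\quad\text{for }F\in\mathcal F,\qquad\tau=\frac{\kappa-1}{\kappa+1}\ne0.$$

If both $F$ and $iF$ lie in $\mathcal F$, then $F\pm\tau\overline F\in\mathcal H$. Hence $\operatorname{Re}F$ and $\operatorname{Im}F$ are constant on $\partial D$, and $F=0$. Counting real dimensions now gives $\mathcal F+i\mathcal F=\mathcal L_S$.

For $F\in\mathcal F$, the last display shows that $\overline F|_{\partial D}$ extends meromorphically to $D$, continuously up to $\partial D$, with no pole except possibly at $0$. This property passes to all $F\in\mathcal L_S$.

Apply it to $z^k$ and $z^{-k}$ for some $k\in S$. We obtain such extensions $H_+$ and $H_-$ of $|z|^{2k}$ and $|z|^{-2k}$. The maximum principle, applied to $z^n(H_+H_--1)$ with $n$ large, gives $H_+H_-=1$. So one of $H_\pm$ has no pole. It is real on $\partial D$, and hence constant. Thus $|z|$ is constant on $\partial D$, contrary to (c). ∎

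The next proof uses Szegő's theorem [19]: *if a power series has only finitely many distinct coefficients and continues analytically across an arc of the unit circle, then its coefficients are eventually periodic.*

**Lemma 5.4.** *For an admissible tumor model there is $N_1$ such that $k$ and $k+p$ lie in the same component of $\Gamma_\infty$ for all $k\ge N_1$.*

**Proof.** Let $S$ be a component. The modes in $S$ are orthogonal to the other modes for the nonnegative form $\mathcal E_{A^*}^{1/\zeta}-\mathcal E_{\mathrm{Id}}^{1/\zeta}$. Deleting the modes outside $S$ therefore does not increase this form.

For $k\ge1$, the background potential of $e^{ik\theta}$ is $z^k/(1+\zeta k)$. Hence (5.4) gives, for every polynomial $q=\sum_{k\ge1}q_kz^{k-1}$,

$$\Big\|\sum_{k\in S,\ k\ge1}q_kz^{k-1}\Big\|_{L_2(D)}\le C\|q\|_{L_2(D)}.$$

Fix $w\in D\setminus\{0\}$. Evaluation at $w$ is bounded on holomorphic functions in $L_2(D)$. So there is $\psi\in L_2(D)$ with $\int_Dz^{k-1}\psi\,dx=1_S(k)w^{k-1}$ for all $k\ge1$. Setting $\Sigma(t)=\sum_{k\ge1}1_S(k)t^k$, we obtain

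$$\Sigma(w/\xi)=w\int_D\frac{\psi(z)}{\xi-z}\,dx,\qquad|\xi|>\rho.$$

The right side is holomorphic in $\mathbb C\setminus\Omega$.

Take a small disk disjoint from $\Omega$ and centered on $|\xi|=\rho$. Choose $w\in D$ so that the circle $|\xi|=|w|$ meets this disk. The identity then continues $\Sigma$ across an arc of the unit circle. By Szegő's theorem,

$$1_S(k)=\sum_\lambda a_\lambda\lambda^k\quad\text{for large }k,$$

where the sum runs over finitely many distinct roots of unity and each $a_\lambda\ne0$.

Now let $w\in D\setminus\{0\}$ be arbitrary. The rational function $\Sigma(w/\xi)$ has a pole at each $\xi=\lambda w$. It has none in the connected set $\mathbb C\setminus\Omega$. Thus $\lambda\overline D\subset\Omega$, and filling holes gives $\lambda\Omega\subset\Omega$. Since $\lambda$ has finite order, $\lambda\Omega=\Omega$. Therefore $\lambda^p=1$.

We have shown that $1_S$ is eventually $p$-periodic. By Lemma 5.3 and $S=-S$, each component contains a tail of a residue class modulo $p$. So there are at most $p$ components, and one $N_1$ works for all of them. ∎

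Lemma 5.2(1) transfers only finitely many edges from $\Gamma_\infty$ to $\Gamma_m$. The remaining frequencies require a direct argument.

**Lemma 5.5.** *Let $u_k$ solve (1.1) with $A=\mathrm{Id}$ and $U=e_k$, where $1\le k<m$. Put $\alpha(t)=\sin(\pi\gamma t)/(\pi Zt)$. For each $r<1$, uniformly in $|z|\le r$, $k$ and $m$,*

$$\partial u_k=z^{k-1}\big(\alpha(\tfrac km)+O([k]^{-1})\big),\qquad\bar\partial u_k=\bar z^{\,m-k-1}\big(\alpha(1-\tfrac km)+O([k]^{-1})\big).\tag{5.6}$$

*If $A\in\mathcal A(\mu,R)$ equals $\mathrm{Id}$ for $|z|>r$, then*

$$|g_{kk}(A)-g_{kk}(\mathrm{Id})|\le C_r\,r^{2[k]}.\tag{5.7}$$

**Proof.** By uniqueness, $u_k(\omega z)=\omega^ku_k(z)$. So only frequencies $n\equiv k\pmod m$ occur in $u_k$.

Let $h=(f_{e_k}-\chi u_k)/Z$ be the flux. Comparing the energy with that of $u=0$ gives $\|h\|_2\le C$. Since $\widehat u_k(n)=\widehat h(n)/|n|$, we have $\|u_k\|_{L_2(\partial Q)}\le C/[k]$. Computing the Fourier coefficients of $f_{e_k}$ now gives

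$$\widehat h(n)=\alpha(|n|/m)+O([k]^{-1}),\qquad n\equiv k\pmod m.$$

Finally,

$$\partial u_k=\sum_{l\ge0}\widehat h(k+lm)z^{k+lm-1},\qquad\bar\partial u_k=\sum_{l\ge1}\widehat h(k-lm)\bar z^{\,lm-k-1}.$$

After the leading power is factored out, each tail is $O(r^m)=O([k]^{-1})$. This proves (5.6), and (5.7) follows from (5.3). ∎

Because $\gamma<1$, the function $\alpha$ is positive and Lipschitz on $[0,1]$.

**Lemma 5.6.** *For an admissible tumor model there are integers $L\ge p$ and $N_0>2L$, and $r_1\in(0,1)$, all independent of $m$, with the following property. If $N_0\le k\le m-N_0$, there are multiples $l,l'\in[1,L]$ of $p$ such that*

$$|g^*_{k,k+l}|\ge r_1^{[k]},\qquad|g^*_{k,k-l'}|\ge r_1^{[k]}.$$

**Proof.** *Step 1. A polynomial that is small on the outer part of the tumor.* The set $X=\Omega\cap\{|z|=\rho\}$ is a nonempty proper closed subset of its circle, invariant under the $p$-th roots of unity. Hence

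$$Y=\{z^p:z\in X\}\cup\{\bar z^{-p}:z\in X\}$$

lies on two concentric circles and fills neither. The complement of $Y\cup\{0\}$ is connected.

Given $s\in(0,1)$, Runge's theorem provides a polynomial $P$ with $P(0)=1$ and $|P|<s$ on $Y$. Write $q(z)=P(z^p)=\sum_{l=0}^Lq_lz^l$. By compactness there is $\rho'\in(0,\rho)$ such that

$$|q(z)|<s,\qquad|q(1/\bar z)|<s\qquad\text{for }z\in\Omega,\ |z|\ge\rho'.$$

*Step 2. Energy comparison.* Put $T(V,V')=\langle(G^*-G(\mathrm{Id}))V,V'\rangle$ and $M_n=\int_D|z|^{2n-2}dx$. Since $D$ is open and reaches beyond radius $\rho'$, we have $(\rho')^{2n}/M_n\to0$. By (5.4) and (5.6), for large $[k]$,

$$T(e_k,e_k)\ge c(M_k+M_{m-k}).\tag{5.8}$$

For $[k]>2L$ let $V=\sum_lq_le_{k+l}$, with background potential $v=\sum_lq_lu_{k+l}$. On $D\cap\{|z|\ge\rho'\}$, (5.6) gives

$$
\begin{aligned}
\partial v&=z^{k-1}\big(\alpha(\tfrac km)q(z)+O_q([k]^{-1})\big),\\
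\bar\partial v&=\bar z^{\,m-k-1}\big(\alpha(1-\tfrac km)q(1/\bar z)+O_q([k]^{-1})\big).
\end{aligned}
$$

On the rest of $D$, we have $|\partial v|\le C_q(\rho')^k$ and $|\bar\partial v|\le C_q(\rho')^{m-k}$. By (5.4) and (5.8),

$$T(V,V)\le(C_1s^2+o(1))\,T(e_k,e_k).$$

Here $C_1$ is independent of $s$, and $o(1)\to0$ as $[k]\to\infty$, uniformly in $m$. Choose first $s$ and then $N_0$ so that the factor is at most $1/4$ for $[k]\ge N_0$.

*Step 3. Existence of the edges.* The form $T$ is nonnegative, so the Cauchy–Schwarz inequality gives $|T(V,e_k)|\le\frac12T(e_k,e_k)$. Since $q_0=1$,

$$\sum_{l=1}^L|q_l|\,|T(e_{k+l},e_k)|\ge\tfrac12T(e_k,e_k)\ge c(\rho')^{2[k]}.$$

Only multiples $l$ of $p$ contribute. The matrix $G(\mathrm{Id})$ is circulant, so $T(e_{k+l},e_k)=\frac{2\pi}\zeta g^*_{k,k+l}$. This proves the first bound for sufficiently small $r_1$. Applying it to $m-k$ and using $g^*_{-j,-k}=\overline{g^*_{jk}}$ proves the second. ∎

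**Proof of Theorem 4.2.** Put $N=\max(N_0,N_1)$ and $B=\{N,\dots,N+L-1\}$. By Lemmas 5.3 and 5.4, $\Gamma_\infty$ has a finite subgraph $\Gamma'$ in which:

- any two members of $B$ that are congruent modulo $p$ are connected;
- each of $1,\dots,N-1$ is connected to a member of $B$.

By Lemma 5.2(1), for large $m$ every edge $\{j,k\}$ of $\Gamma'$ is an edge of $\Gamma_m$, with $|g^*_{jk}|\ge c$ unless $j=-k$.

By Lemma 5.6, every $k\in[N+L,m-N]$ descends to $B$ along edges that preserve its residue modulo $p$. Thus each class

$$\{k\in[N,m-N]:k\equiv a\pmod p\}$$

lies in one component of $\Gamma_m$. Every other vertex is connected to one of these classes through $\Gamma'$ and the edges $\{k,m-k\}$.

The edges $\{k,m-k\}$ also join class $a$ to class $m-a$. The involution $a\mapsto m-a$ of $\mathbb Z/p\mathbb Z$ has at most $\lfloor p/2\rfloor+1$ orbits. Lemma 5.1 gives the upper bound.

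If $p\mid m$ and $A^*$ has the stated symmetry, then $G^*$ commutes with the shift by $m/p$ places. Hence $g^*_{jk}=0$ unless $j\equiv k\pmod p$. The sets $\{k\equiv\pm a\pmod p\}$ are then not joined to each other, and equality follows.

If $p=1$, then $W_0=\mathbb RU^*$. A zero of $\mathcal K$ therefore has $U=\lambda U^*$. Completeness gives $\lambda G(A)=G^*$, and positivity gives $\lambda>0$. ∎

**Proof of Theorem 4.3.** Write $g=g(A)$ and $d_k=|c_k-1|$, so that $d_{-k}=d_k$. By (5.2),

$$\Big(\sum_{j,k}|g_{jk}c_k-g^*_{jk}|^2\Big)^{1/2}\le C\delta.\tag{5.9}$$

*Step 1. High frequencies.* The diagonal terms of (5.9) and Lemma 5.2 give

$$|c_k|\le C,\qquad d_k\le C(\delta+|g_{kk}-g^*_{kk}|)\le C(\delta+[k]^{-1}).\tag{5.10}$$

*Step 2. Propagation along an edge.* Since $g$ and $g^*$ are Hermitian, (5.9) also gives $|g_{jk}\overline{c_j}-g^*_{jk}|\le C\delta$. The identity

$$g^*_{jk}(c_k-\overline{c_j})=c_k(g^*_{jk}-g_{jk}\overline{c_j})+\overline{c_j}(g_{jk}c_k-g^*_{jk})$$

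then implies

$$|g^*_{jk}|\,|d_k-d_j|\le C\delta.\tag{5.11}$$

*Step 3. Choice of a cutoff.* Let $n$ be an integer with $N+L\le n\le m/3$. Starting from $k\in[N,n)$, follow the upward edges of Lemma 5.6 until the first vertex $k'\ge n$. Then $k'<n+L$, so $[k']\ge n$. Summing (5.11) along this path gives

$$d_k\le d_{k'}+C\delta\sum_{j<n}r_1^{-j}.$$

The vertices below $N$ are joined to $B$ through $\Gamma'$, at an additional cost $C\delta$. With (5.10) and $d_{-k}=d_k$, we obtain

$$\max_kd_k\le C(n^{-1}+\delta r_1^{-n}).\tag{5.12}$$

Choose

$$n=\min\Big\{\Big\lfloor\frac m3\Big\rfloor,\ \Big\lfloor\frac{\log\delta}{2\log r_1}\Big\rfloor\Big\},$$

omitting the second entry if $\delta=0$. Then $\delta r_1^{-n}\le\sqrt\delta$. For large $m$ and small $\delta$ we have $n\ge N+L$, and (5.12) bounds the first term of (4.1). For the remaining $\delta\le1/2$, that bound follows from $|c_k|\le C$.

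By (5.9) and $\|g\|\le1$, we have $\|g-g^*\|\le\max_kd_k+C\delta$. Since $\|g^*\|\ge c$, this completes the proof of (4.1).

If $A=\mathrm{Id}$ for $|z|>r$, then (5.7) replaces $[k]^{-1}$ by $r^{2[k]}$ in (5.10). Thus $n^{-1}$ is replaced by $r^{2n}$ in (5.12). The same choice of $n$ gives the last assertion, with $\vartheta=\min\{1/2,\log r/\log r_1\}$. ∎

**Proof of Corollary 4.4.** The embedding $H^\epsilon(Q)\subset L_2(Q)$ is compact. Let $A_m\to A$ in $L_2$ and almost everywhere along a subsequence. By Theorem 4.3 and the uniformity in Lemma 5.2(1),

$$g^\infty_{jk}(A_m)\to g^\infty_{jk}(A^*)\quad\text{for all nonzero }j,k.$$

For fixed $f$, the continuum Robin solutions for $A_m$ and $A$ satisfy

$$\|u_m-u\|_{H^1}\le C\|(A_m-A)\nabla u\|_{L_2}\to0.$$

Hence $g^\infty(A)=g^\infty(A^*)$. Both forms annihilate constants, so $A$ and $A^*$ produce the same flux $h$, and the same trace $f-\zeta h$, for every $f\in L_2(\partial Q)$.

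If $\Lambda_A$ denotes the Dirichlet-to-Neumann map, this trace is $(1+\zeta\Lambda_A)^{-1}f$. The operator $1+\zeta\Lambda_A:H^{1/2}\to H^{-1/2}$ is an isomorphism, and $L_2$ is dense in $H^{-1/2}$. Therefore $\Lambda_A=\Lambda_{A^*}$.

By the Astala–Päivärinta theorem [7], this map determines a measurable scalar conductivity in the disk that is bounded above and away from zero. In the scalar case every limit point is thus $A^*$. ∎

**Proof of Corollary 4.5.** In (1), the model satisfies (b) if there are at least two domains, and (c) if there is one.

In (2), both $G(A)$ and $G^*$ commute with cyclic shifts. Put $U=(G(A)|_W)^{-1}G^*U^*$. Then $G(A)U^j=I^j$ for every $j$. The variational formula gives $G^*\le(R/\mu)G(A)$. Both matrices are diagonal in the basis $e_k$, so $|U|\le(R/\mu)|U^*|$.

Taking $A_m=\mathrm{Id}$ for all $m$, with $U^*$ bounded and $R$ large enough, contradicts the conclusion of Corollary 4.4. That conclusion was deduced from (4.1) without further use of admissibility, so (4.1) fails as well. ∎

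## 6. The Model Example

After rescaling, the example in [1] consists of four disks with disjoint closures and twice the background conductivity. It satisfies (b). The radii are distinct and no disk is centered at $0$, so $p=1$. For sufficiently many electrodes and an adjacent initial current pattern, its currents therefore determine the voltages up to scale through the linear system (3.2).

Our proof does not give a numerical value of $m_0$, so it does not cover the choice $m=16$ made in [1]. For a prescribed $m$ we have the following generic statement.

**Proposition 6.1.** *For each $m\ge3$ there is a set of tensors $A^*\in\mathcal A$, open and dense in the $L_\infty$ topology, for which $\dim W_0=1$ whenever $U^*$ is complete.*

**Proof.** Each $g_{jk}$ is real analytic on the open convex set $\mathcal A$. By (5.3) and polarization, its derivative at $\mathrm{Id}$ is

$$H\mapsto\frac\zeta{2\pi}\int_QH\nabla u_k\cdot\nabla\overline{u_j}\,dx.$$

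The functions $u_j,u_k$ are nonconstant and harmonic, so their gradients are nonzero almost everywhere. The symmetrized tensor product of two nonzero vectors is nonzero. Hence this derivative does not vanish on all symmetric $H$, and the zero set of $g_{jk}$ is closed and nowhere dense. Outside finitely many such sets $\Gamma_m$ is connected, and Lemma 5.1 applies. ∎

## 7. Conclusions

We have analyzed the rotation scheme in a disk when the voltage term is removed from the cost functional.

- An adjacent current pattern produces a complete voltage vector for every tensor in $\mathcal A$.
- For admissible tumors, complete voltages and large $m$, reciprocity leaves at most $\lfloor p/2\rfloor+1$ free parameters. This bound is attained.
- Under the same assumptions, exact fits with fixed ellipticity bounds recover each Fourier coefficient of the voltages, and the voltage-to-current matrix, with relative error $O(1/m)$. The error is exponentially small if the fit equals the background in a fixed boundary layer.
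- Among finite unions of separated homogeneous isotropic Jordan tumors, only the concentric disk prevents recovery.

We do not claim that the rates in Theorem 4.3 are optimal. Tumors outside Definition 3.2, such as a single heterogeneous tumor covering the center, are not classified here.
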